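\documentclass[11pt,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\xs}{x^\star}
\newcommand{\ls}{\lambda^\star}
\newcommand{\xt}{\tilde{x}}
\newcommand{\eps}{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\title{Adaptive feedback control of Lagrange multipliers:\\ exact convergence at the optimal exponential rate\\ in nonsmooth constrained optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of $f+g$ under $m$ affine equality constraints, where $f$ is smooth and $m_f$-strongly convex and $g$ is any closed convex function. In the Prox-CMO framework of Cerone, Fosson, Pirrera, Re and Regruto, the Lagrange multipliers are the inputs of a plant. The closed loops covered by their exponential stability theorems do not, in general, settle at the minimizer. We design two event-triggered feedback laws for the same plant. Whenever a multiplier exists, both drive the state to the exact minimizer with squared error $O(e^{-rt})$, for any prescribed $r<2m_f$. No rank condition or error bound is needed. The applied multiplier is bounded, piecewise constant, and switches at a bounded average frequency. The guarantees persist if $\nabla f$ and the proximal operator of $g$ are evaluated only at the switching instants. We also prove that no controller exceeds the rate $2m_f$, and that the switching frequency must grow linearly with $m$. The second law attains this growth.
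\end{abstract}

\section{Introduction}\label{sec:intro}
Many problems in estimation, learning and control combine a smooth cost, a nondifferentiable regularizer or set constraint, and a number of linear equations. The nondifferentiable term is usually treated through its proximal operator, and the equations through Lagrange multipliers.

In continuous time, each of these two features is well understood when it appears alone. For strongly convex costs, primal-dual dynamics are globally exponentially stable for smooth problems with full-rank constraints \cite{qu19} and for unconstrained composite problems \cite{dhingra19}. Controlled multipliers optimization (CMO) \cite{cmo} regards the multipliers as the inputs of a plant, and obtains exponential stability in the smooth case by proportional-integral (PI) control. The work \cite{pid26} treats PID control.

The case in which both features are present is harder. Cerone et al.\ \cite{source} introduce Prox-CMO, whose plant is the gradient flow of the proximal augmented Lagrangian. They state global exponential stability theorems for a static and a dynamic controller, for convex $g$ and full-rank constraints. However, the equilibria in those theorems are in general not solutions of the problem, as we show in Section~\ref{sec:bias}.

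Constant-gain dynamics with the correct equilibria have weaker guarantees. The PI proximal gradient dynamics (PI-PGD) of \cite{cent25} converge globally, but a rate is obtained only if local exponential stability is assumed. The work \cite{ozaslan} proves semi-global exponential stability for polyhedral and group-lasso terms. It proves global exponential stability under a range condition, which fails for the splitting used in \cite{source} unless the constraint matrix is zero.

Two other lines of work dispense with regularity of the dual problem. The first lets a gain grow exponentially in time; see \cite{zhang26} and its references. The resulting equations become exponentially stiff, so a rate in time does not translate into a rate per explicit step. The second applies a cutting-plane method to the multipliers and an accelerated method to the primal variable \cite{xu,gladin}. Recently, Fomin and Gasnikov \cite{fomin} showed that the inner problems in such a scheme need not be solved accurately. These algorithms choose and initialize their own primal iterations. They are not feedback laws for a given plant, whose state can be influenced only through its input.

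In this paper, we keep the plant of \cite{source} and change the controller. We make three contributions. First, we give an explicit PI-type law with an adaptive matrix gain. For every closed convex $g$, it makes the whole trajectory converge to the exact minimizer at any rate below $2m_f$, with a bounded multiplier that switches $O(m^2)$ times per unit of time (Theorem~\ref{th:1}). Second, we give a law with the same rate and $O(m)$ switches per unit of time (Theorem~\ref{th:2}). Third, we prove that both the threshold $2m_f$ and the order $m$ are optimal (Proposition~\ref{prop:rate} and Theorem~\ref{th:3}).

The designs borrow from online learning. The matrix update and the log-determinant argument come from the second-order perceptron \cite{sop} and the online Newton step \cite{hazan}, which are relatives of the ellipsoid method \cite{ny}. The second law uses continuous exponential weights \cite{hazan}, with a second-order surrogate loss in the spirit of \cite{metagrad}. The new ingredient is that the dissipation of the plant pays for the second-order terms of these schemes (Lemma~\ref{lem:storage}). The controller therefore never has to wait for the plant to settle, or to reset it.

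\subsubsection*{Organization}
Section~\ref{sec:problem} states the assumptions and recalls Prox-CMO. Section~\ref{sec:approach} derives the dissipation inequalities shared by both designs. Section~\ref{sec:gain} analyzes the adaptive-gain law. Section~\ref{sec:weights} analyzes the exponential-weights law and proves the lower bounds. Section~\ref{sec:examples} gives two examples on constant-gain controllers, and Section~\ref{sec:conc} draws conclusions.

\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|v\|_K^2\doteq v^\top Kv$. We set $d\doteq m+1$. Vectors of $\R^d$ are written $\xi=(s,\nu)$ with $s\in\R$ and $\nu\in\R^m$, and $\mathbf e_0\doteq(1,0)$. Signals with jumps are right-continuous.

\section{Problem statement and background}\label{sec:problem}
The problem of interest is
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\ f(x)+g(x)\qquad\text{s.t.}\qquad h(x)\doteq Cx+b=0,
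\end{equation}
with $C\in\R^{m,n}$ and $b\in\R^m$.

\begin{assumption}\label{ass:1}
$f$ is $m_f$-strongly convex and $\nabla f$ is $L_f$-Lipschitz.
\end{assumption}
\begin{assumption}\label{ass:2}
$g:\R^n\to\R\cup\{+\infty\}$ is proper, closed and convex.
\end{assumption}
\begin{assumption}\label{ass:3}
There is a stationary point, that is, a pair $(\xs,\ls)$ with $h(\xs)=0$ and $-\nabla f(\xs)-C^\top\ls\in\partial g(\xs)$.
\end{assumption}

The point $\xs$ is then the unique minimizer. The set $\Lambda^\star$ of multipliers may be unbounded, and we fix an arbitrary $\ls\in\Lambda^\star$. Nothing is assumed on the rank of $C$.

\subsection{Proximal operators and the dual function}
For $\mu>0$, the Moreau envelope $M_{\mu g}(u)$ is the minimum over $x$ of $g(x)+\frac1{2\mu}\|x-u\|^2$, and $\prox_{\mu g}(u)$ is the minimizer. We have $p=\prox_{\mu g}(u)$ if and only if $(u-p)/\mu\in\partial g(p)$. In this case $\nabla M_{\mu g}(u)=(u-p)/\mu$.

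Throughout the convergence analysis we take
\begin{equation}\label{eq:mu}
0<\mu\le\frac{2}{m_f+L_f},\qquad \ell\doteq1-\mu m_f>0 .
\end{equation}
This covers every $\mu\le1/L_f$; in the degenerate case $m_f=L_f=1/\mu$, one first lowers $m_f$ by an arbitrarily small amount. Under \eqref{eq:mu}, the map $T(x)\doteq x-\mu\nabla f(x)$ is $\ell$-Lipschitz; see, e.g., \cite{ryu}.

Let $\mathcal L(x,\lambda)\doteq f(x)+g(x)+\lambda^\top h(x)$. We measure the quality of a multiplier by the dual gap
\[
\delta(\lambda)\doteq\min_x\mathcal L(x,\ls)-\min_x\mathcal L(x,\lambda).
\]
The function $\delta$ is convex and nonnegative, and it vanishes exactly on $\Lambda^\star$. Since $f+g$ is strongly convex, $\delta$ has a $\|C\|^2/m_f$-Lipschitz gradient. In particular, $\delta(0)\le\|C\|^2\|\ls\|^2/(2m_f)$.

\subsection{Proximal controlled multipliers optimization}
The plant of \cite{source} has state $x$ and inputs $\alpha\in\R^n$, $\lambda\in\R^m$:
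\begin{equation}\label{eq:plant}
\mathcal P:\qquad \dot x=-\nabla f(x)-\nabla M_{\mu g}(x+\mu\alpha)-C^\top\lambda .
\end{equation}
In that work, $\lambda$ follows the PI law $\dot\lambda=k_pC\dot x+k_ih(x)$. The static Prox-CMO sets $\alpha=-\nabla f(x)$, and the dynamic Prox-CMO sets
\begin{equation}\label{eq:dyn}
\dot\alpha=k_1\bigl(\nabla f(x)+C^\top\lambda\bigr)+k_2\alpha+k_3\nabla M_{\mu g}(x+\mu\alpha).
\end{equation}

\section{Proposed approach}\label{sec:approach}
In this section, we fix the control of $\alpha$ and collect the properties of the resulting system that are used to design $\lambda$.

\subsection{Static feedback control of $\alpha$}
We apply $\alpha=-\nabla f(x)-C^\top\lambda$. With
\[
\mathsf p(x,\lambda)\doteq\prox_{\mu g}\bigl(T(x)-\mu C^\top\lambda\bigr),
\]
the plant \eqref{eq:plant} becomes $\mu\dot x=\mathsf p(x,\lambda)-x$. Up to the time scale, this is the plant of PI-PGD \cite{cent25}.

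Our controllers generate instants $0=t_0<t_1<\cdots$ and hold $\lambda(t)=\lambda_k$ on $[t_k,t_{k+1})$. We denote by $k(t)$ the number of switching instants in $(0,t]$. We treat two modes of operation at once, by writing
\begin{equation}\label{eq:loop}
\dot x=-G,\qquad G\doteq\frac{\hat x-p}{\mu},\qquad p\doteq\mathsf p(\hat x,\lambda),\qquad y\doteq h(p).
\end{equation}
In the \emph{continuous mode}, $\hat x=x$, so \eqref{eq:loop} is the plant $\mathcal P$. In the \emph{sampled mode}, $\hat x=x(t_k)$ on $[t_k,t_{k+1})$, and we require $t_{k+1}-t_k\le\mu/8$. This is the explicit Euler scheme, with one evaluation of $\nabla f$ and $\prox_{\mu g}$ per interval. In both modes,
\begin{equation}\label{eq:theta}
x=\hat x-\vartheta\mu G\qquad\text{for some }\vartheta=\vartheta(t)\in[0,1/8].
\end{equation}
Since $y=h(\hat x)+\mu C\dot x$, integrating $y$ amounts to a PI action on $h$.

\subsection{Dissipation inequalities}
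We define the error, the supply rate and the dissipation by
\[
\xt\doteq x-\xs,\qquad z\doteq y^\top(\ls-\lambda),\qquad q\doteq z+\ell\,G^\top\xt .
\]
The next lemma refines the monotonicity computation in the proof of \cite[Theorem~3]{cent25}. The weight $\ell$ in $q$ is what gives the sharp rate.

\begin{lemma}\label{lem:q}
Let Assumptions~\ref{ass:1}--\ref{ass:3} and \eqref{eq:mu} hold. Then
\begin{equation}\label{eq:q}
\ell m_f\|\xt\|^2\le q,\qquad \ell\|G\|^2\le\frac{4q}{\mu},\qquad \delta(\lambda)\le\frac{6q}{\mu m_f}.
\end{equation}
\end{lemma}
\begin{proof}
We have $\frac1\mu(T(\hat x)-p)-C^\top\lambda\in\partial g(p)$ and $\frac1\mu(T(\xs)-\xs)-C^\top\ls\in\partial g(\xs)$. Since $C(p-\xs)=y$, monotonicity of $\partial g$ gives
\[
\mu z\ge\|p-\xs\|^2-\bigl(T(\hat x)-T(\xs)\bigr)^\top(p-\xs)\ge\frac12\|p-\xs\|^2-\frac{\ell^2}2\|\hat x-\xs\|^2 .
\]
By \eqref{eq:theta}, $\hat x-\xs=\xt+\vartheta\mu G$ and $p-\xs=\xt-(1-\vartheta)\mu G$. Let $\tau\doteq1-\vartheta(1+\ell)\ge3/4$. Expanding the squares,
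\[
\mu q\ge\frac{1-\ell^2}{2}\|\xt\|^2-(1-\ell)\tau\mu\,G^\top\xt+\frac{\tau(\tau+2\ell\vartheta)}2\mu^2\|G\|^2 .
\]
We use $\frac{1-\ell^2}2=\ell(1-\ell)+\frac{(1-\ell)^2}2$ and $1-\ell=\mu m_f$ to obtain
\[
q\ge\ell m_f\|\xt\|^2+\frac\mu2\|\tau G-m_f\xt\|^2 .
\]
This proves the first bound. By the triangle and Cauchy--Schwarz inequalities, it also gives $\tau^2\|G\|^2\le(\frac2\mu+\frac{m_f}\ell)q=\frac{1+\ell}{\mu\ell}q$. The second bound follows because $\tau^2\ge1/2$.

For the third bound, the vector $\zeta\doteq\frac1\mu(T(\hat x)-T(p))$ is a subgradient of $\mathcal L(\cdot,\lambda)$ at $p$, and $\|\zeta\|\le\ell\|G\|$. Hence $\min_x\mathcal L(x,\lambda)\ge\mathcal L(p,\lambda)-\frac{\ell}{2m_f}\|G\|^2$. Moreover, $\min_x\mathcal L(x,\ls)\le\mathcal L(p,\ls)=\mathcal L(p,\lambda)+z$. Therefore
\[
\delta(\lambda)\le z+\frac{\ell\|G\|^2}{2m_f}\le q+\frac{\ell m_f}2\|\xt\|^2+\frac{\ell\|G\|^2}{m_f}\le\Bigl(\frac32+\frac4{\mu m_f}\Bigr)q,
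\]
and $\mu m_f<1$ completes the proof.
\end{proof}

We now fix a design parameter $\eps\in(0,1/2]$ and set
\begin{equation}\label{eq:par}
\rho\doteq2m_f(1-\eps),\qquad r\doteq2m_f(1-\eps)^2,\qquad\beta\doteq\frac\eps{16}.
\end{equation}
Our estimate of the multiplier is the filtered input $\bar\lambda$, defined by $\dot{\bar\lambda}=\rho(\lambda-\bar\lambda)$ and $\bar\lambda(0)=0$. It is not fed back. The storage function is
\begin{equation}\label{eq:W}
W\doteq\ell\|x-\xs\|^2+\frac{\eps\mu}{12}\,\delta(\bar\lambda).
\end{equation}

\begin{lemma}\label{lem:storage}
Under the hypotheses of Lemma~\ref{lem:q}, between switching instants,
\begin{equation}\label{eq:storage}
\dot W+\rho W\le2z-\eps q,\qquad z^2\le q\Bigl(2|z|+\frac{4W}{\mu}\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
By convexity of $\delta$ and \eqref{eq:q}, $\frac{d}{dt}\delta(\bar\lambda)+\rho\delta(\bar\lambda)\le\rho\delta(\lambda)\le12q/\mu$. Also, $\frac d{dt}\ell\|\xt\|^2=2z-2q$ and $\rho\ell\|\xt\|^2\le2(1-\eps)q$. These three relations give the first inequality. The second follows from $z^2\le2|z|q+(z-q)^2$ and $(z-q)^2\le\ell^2\|G\|^2\|\xt\|^2\le4qW/\mu$.
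\end{proof}

\begin{remark}\label{rem:scaling}
Lemma~\ref{lem:q} is pointwise, so it also applies to the continuously varying input $\dot\lambda=e^{2m_ft}y$. It shows that $\ell e^{2m_ft}\|\xt\|^2+\|\lambda-\ls\|^2$ is then nonincreasing. This is the familiar time-scaling argument (cf.\ \cite{zhang26}), and it relies on a loop whose speed grows without bound. We instead require $k(t)\le k_0+\theta t$ for some constants $k_0,\theta$, which is an average dwell-time condition \cite{hespanha}. In the sampled mode, it turns a rate in time into a rate per evaluation.
\end{remark}

\subsection{Homogeneous coordinates}
The controllers know no bound on $\|\ls\|$ or on $\|x(0)-\xs\|$. For this reason, they compute a vector $\xi_k=(s_k,\nu_k)\in\R^d$ with $s_k>0$ and apply $\lambda_k=\nu_k/s_k$. They are driven by the measured signal
\[
v\doteq(-\lambda^\top y,\ y)\in\R^d .
\]
For the analysis only, we define
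\[
N\doteq1+W(0)+\|\ls\|^2,\qquad s^\star\doteq\frac1N,\qquad\xi^\star\doteq s^\star(1,\ls).
\]
Then $\|\xi^\star\|^2\le s^\star\le1$ and $s^\star W(0)<1$. On $[t_k,t_{k+1})$,
\begin{equation}\label{eq:v}
v^\top\xi_k=0,\qquad v^\top\xi^\star=s^\star z .
\end{equation}

\begin{lemma}\label{lem:v}
Under the hypotheses of Lemma~\ref{lem:q}, suppose that $\|(1,\lambda_j)\|\le R$ for all $j\le k$. Then, on $[0,t_{k+1})$,
\[
\|v\|\le V_R\doteq R\,\|C\|\Bigl(\|x(0)-\xs\|+\frac{\|C\|(R+\|\ls\|)}{m_f}\Bigr).
\]
\end{lemma}
\begin{proof}
Let $D$ be the quantity in the large parentheses. By nonexpansiveness of $\prox_{\mu g}$, $\|p-\xs\|\le\ell\|\hat x-\xs\|+(1-\ell)D$. In the continuous mode, this shows that $\|\xt\|$ decreases whenever it exceeds $D$. In the sampled mode, $x$ is a convex combination of $\hat x$ and $p$. In both cases, $x$ and $p$ stay within distance $D$ of $\xs$. Thus $\|v\|\le\|(1,\lambda)\|\,\|y\|\le R\|C\|D$.
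\end{proof}

We write $B_R\doteq9(1+V_R/m_f)$.

\section{Prox-CMO with adaptive-gain control of $\lambda$}\label{sec:gain}
The state of the first controller consists of a weight $a>0$, an integrator $w\in\R^d$ and a matrix $Q\succeq0$. Initially, $a=1$, $w=0$ and $Q=0$. Let $\gamma\doteq\eps^2/(96d)$.

At $t_k$, the controller computes
\begin{equation}\label{eq:c1a}
K_k=\bigl(I+Q(t_k)\bigr)^{-1},\qquad \xi_k=K_k\Bigl(w(t_k)+\frac{\mathbf e_0}{4\sqrt{s_k}}\Bigr),\qquad\lambda_k=\frac{\nu_k}{s_k}.
\end{equation}
The first component of the middle equation is a cubic equation in $\sqrt{s_k}$. It has exactly one positive root, because $s\mapsto s-\mathbf e_0^\top K_k\mathbf e_0/(4\sqrt s)$ increases from $-\infty$ to $+\infty$. For $t\ge t_k$, the state evolves by
\begin{equation}\label{eq:c1b}
\dot a=\rho a,\qquad\dot w=av,\qquad\dot Q=\beta\,\frac{a^2vv^\top}{\omega},\qquad\omega\doteq\frac1\mu+a\|v\|_{K_k}.
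\end{equation}
The next instant is defined by $\int_{t_k}^{t_{k+1}}\omega\,dt=\gamma$, so that $0<t_{k+1}-t_k\le\gamma\mu$. At $t_{k+1}$, a forgetting factor is applied:
\begin{equation}\label{eq:c1c}
(a,w,Q)\leftarrow\frac{(a,w,Q)}{1+\chi_k^2},\qquad\chi_k\doteq\int_{t_k}^{t_{k+1}}a\|v\|_{K_k}\,dt=\gamma-\frac{t_{k+1}-t_k}{\mu}.
\end{equation}
The controller needs only the output $y$ and the numbers $m$, $m_f$, $\mu$, $\eps$.

\subsection{Convergence of the adaptive-gain Prox-CMO}
The following theorem is the central result of the paper.

\begin{theorem}\label{th:1}
Let Assumptions~\ref{ass:1}--\ref{ass:3} and \eqref{eq:mu} hold, and let $\eps\in(0,1/2]$ and $x(0)\in\R^n$ be arbitrary. Set $R=192N^2$. In both modes, the closed loop \eqref{eq:loop}, \eqref{eq:c1a}--\eqref{eq:c1c} is defined for all $t\ge0$. It satisfies $\|\lambda(t)\|\le R$ and
\begin{align}
\ell\|x(t)-\xs\|^2+\frac{\eps\mu}{12}\,\delta\bigl(\bar\lambda(t)\bigr)&\le4NB_R^{\,\eps}\,e^{-rt},\qquad r=2m_f(1-\eps)^2,\label{eq:rate1}\\
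k(t)&\le\frac{2t}{\gamma\mu}+\frac{\eps}{\gamma^2}\bigl(\rho t+\log B_R\bigr).\label{eq:count1}
\end{align}
\end{theorem}

\begin{proof}
For fixed $\lambda$, the map $\mathsf p(\cdot,\lambda)$ is Lipschitz. The closed loop is therefore defined on each interval $[t_k,t_{k+1})$ in turn. We work on the union of these intervals, and show in Step~5 that $t_k\to\infty$.

For $\xi=(s,\nu)$ with $s\ge0$, define
\[
\Omega(\xi)\doteq\|\xi\|^2-\sqrt s,\qquad F(t,\xi)\doteq\Omega(\xi)+\xi^\top Q(t)\xi-2w(t)^\top\xi .
\]
We have $\Omega\ge-1$ and $\Omega(\xi^\star)\le s^\star-\sqrt{s^\star}\le0$. Equation \eqref{eq:c1a} says that the gradient of $F(t_k,\cdot)$ vanishes at $\xi_k$. Hence
\begin{equation}\label{eq:expand}
F(t_k,\xi)=F(t_k,\xi_k)+\|\xi-\xi_k\|_{K_k^{-1}}^2+\frac{(\sqrt s-\sqrt{s_k})^2}{2\sqrt{s_k}} .
\end{equation}

\emph{Step 1: $F(t_k,\cdot)\ge-2$ for all $k$, and $F\ge-3$ at all times.}
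The first claim holds for $k=0$. Assume it for $k$, and let $t\in[t_k,t_{k+1})$. By \eqref{eq:v}, the vector $w(t)-w(t_k)$ is orthogonal to $\xi_k$, and its $K_k$-norm is at most $\chi_k$. Since $Q(t)\succeq Q(t_k)$, \eqref{eq:expand} gives
\[
F(t,\xi)\ge-2+\|\xi-\xi_k\|_{K_k^{-1}}^2-2\chi_k\|\xi-\xi_k\|_{K_k^{-1}}\ge-2-\chi_k^2\ge-3 .
\]
After the jump \eqref{eq:c1c},
\[
F(t_{k+1},\xi)=\frac{F(t_{k+1}^-,\xi)+\chi_k^2\,\Omega(\xi)}{1+\chi_k^2}\ge\frac{-2-2\chi_k^2}{1+\chi_k^2}=-2 .
\]

\emph{Step 2: a Lyapunov function.}
Let
\[
H\doteq s^\star aW+\xi^{\star\top}Q\xi^\star-2w^\top\xi^\star .
\]
Then $0\le H(0)<1$, and $F(t,\xi^\star)+s^\star aW\le H$ at all times. We prove by induction on $k$ that $H\le H(0)$.

Assume $H(t_k)\le H(0)$. Then $F(t_k,\xi^\star)\le1$, so Step~1 and \eqref{eq:expand} give
\begin{equation}\label{eq:loc}
\|\xi^\star-\xi_k\|_{K_k^{-1}}^2+\frac{(\sqrt{s^\star}-\sqrt{s_k})^2}{2\sqrt{s_k}}\le3 .
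\end{equation}
By \eqref{eq:v}, it follows that $s^\star|z|=|v^\top(\xi^\star-\xi_k)|\le2\|v\|_{K_k}$ on $[t_k,t_{k+1})$. At any time of this interval at which $H\le1$, Step~1 also gives
\begin{equation}\label{eq:aW}
s^\star aW\le4 .
\end{equation}
At such a time, the second inequality in \eqref{eq:storage} yields
\[
s^\star az^2\le q\Bigl(4a\|v\|_{K_k}+\frac{16}{\mu}\Bigr)\le16\,q\,\omega,
\]
and the first one yields
\[
\dot H\le s^\star a(2z-\eps q)+\beta\frac{(s^\star az)^2}{\omega}-2s^\star az\le s^\star aq\,(16\beta-\eps)=0 .
\]
Since $H(t_k)<1$, continuity shows that $H$ is nonincreasing on the whole interval. The jump divides $H$ by $1+\chi_k^2$, which preserves $H\le H(0)$. Thus \eqref{eq:loc} and \eqref{eq:aW} always hold.

\emph{Step 3: the input is bounded.}
Since $K_k^{-1}\succeq I$, \eqref{eq:loc} gives $\|\xi_k\|\le1+\sqrt3\le3$. It also gives $s^\star\le6\sqrt{s_k}+2\sqrt{s^\star s_k}\le8\sqrt{s_k}$. Therefore $\|(1,\lambda_k)\|=\|\xi_k\|/s_k\le192N^2=R$, and $\|v\|\le V_R$ by Lemma~\ref{lem:v}.

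\emph{Step 4: the total forgetting is small.}
We estimate $\log\det(I+Q)$ from both sides. From $a\le e^{\rho t}$, $\omega\ge1/\mu>m_f$ and $\rho\ge m_f$, we get $\tr\,Q(t)\le(V_R/m_f)^2e^{2\rho t}$. Hence
\begin{equation}\label{eq:detup}
\log\det\bigl(I+Q(t_k)\bigr)\le d\log\bigl(1+\tr\,Q(t_k)\bigr)\le2d\,(\rho t_k+\log B_R).
\end{equation}
Next, let $\Delta_j\doteq Q(t_{j+1}^-)-Q(t_j)\succeq0$. By the Cauchy--Schwarz inequality,
\[
\tr(K_j\Delta_j)=\beta\int_{t_j}^{t_{j+1}}\frac{a^2\|v\|_{K_j}^2}{\omega}\,dt\ge\frac{\beta\chi_j^2}{\gamma}.
\]
We have $\det(I+K_j\Delta_j)\ge1+\tr(K_j\Delta_j)$ and $\beta\chi_j^2/\gamma\le1$. So $\log\det(I+Q)$ grows by at least $\beta\chi_j^2/(2\gamma)=3d\chi_j^2/\eps$ along the $j$-th interval. At the jump it drops by at most $d\chi_j^2$, because $I+Q/(1+\chi_j^2)\succeq(I+Q)/(1+\chi_j^2)$. The net increase is at least $2d\chi_j^2/\eps$. Summing over $j$ and using \eqref{eq:detup},
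\begin{equation}\label{eq:chi}
\sum_{j<k}\chi_j^2\le\eps\,(\rho t_k+\log B_R).
\end{equation}

\emph{Step 5: conclusion.}
From \eqref{eq:c1c} and $\chi_j\le\frac\gamma2+\frac{\chi_j^2}{2\gamma}$, we obtain
\[
1\le\frac{2(t_{j+1}-t_j)}{\gamma\mu}+\frac{\chi_j^2}{\gamma^2}.
\]
Summing over $j<k$ and using \eqref{eq:chi} shows that $t_k\to\infty$, and proves \eqref{eq:count1}. Finally, for $t\in[t_k,t_{k+1})$,
\[
a(t)\ge\exp\Bigl(\rho t-\sum_{j<k}\chi_j^2\Bigr)\ge B_R^{-\eps}e^{(1-\eps)\rho t}=B_R^{-\eps}e^{rt},
\]
and \eqref{eq:aW} gives \eqref{eq:rate1}.
\end{proof}

\begin{corollary}\label{cor:kkt}
Under the hypotheses of Theorem~\ref{th:1},
\[
\|h(x(t))\|+\bigl\|x(t)-\mathsf p(x(t),\bar\lambda(t))\bigr\|=O(e^{-rt/2}),\qquad\dist(\bar\lambda(t),\Lambda^\star)\to0 .
\]
Suppose in addition that $\delta(\lambda)\ge c\,\dist(\lambda,\Lambda^\star)^\kappa$ for $\|\lambda\|\le R$, with $c,\kappa>0$. Then $\dist(\bar\lambda(t),\Lambda^\star)=O(e^{-rt/\kappa})$. Such $c$ and $\kappa$ exist whenever $f$ and $g$ are semialgebraic.
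\end{corollary}
\begin{proof}
Let $x_\lambda$ minimize $\mathcal L(\cdot,\lambda)$. Then $\delta(\lambda)=\mathcal L(\xs,\lambda)-\mathcal L(x_\lambda,\lambda)\ge\frac{m_f}2\|x_\lambda-\xs\|^2$. Since $x_\lambda$ is a fixed point of the nonexpansive map $\mathsf p(\cdot,\lambda)$, we have $\|x-\mathsf p(x,\lambda)\|\le2\|x-x_\lambda\|$. The residual bound now follows from \eqref{eq:rate1} and $h(x)=C\xt$.

The claims on the distance follow from $\|\bar\lambda\|\le R$, the continuity of $\delta$, and \eqref{eq:rate1}. For semialgebraic data, $\delta$ and $\dist(\cdot,\Lambda^\star)$ are continuous semialgebraic functions with the same zeros. The {\L}ojasiewicz inequality \cite[Section~2.6]{bcr} states that, on a closed ball, a power of one such function is bounded by a multiple of the other.
\end{proof}

\begin{remark}
Neither $r$ nor the asymptotic switching frequency in \eqref{eq:count1} depends on $g$, $C$, $n$ or $x(0)$. The remaining constants depend on $g$ only through bounds on $\|x(0)-\xs\|$ and $\|\ls\|$, and they do so polynomially. For $\eps=1/2$ and $\mu=1/(2L_f)$, the sampled mode is a single-loop algorithm. Its error bound gains one digit every $O(m(m+L_f/m_f))$ evaluations.
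\end{remark}

\subsection{Comparison with earlier controllers}
Theorem~1 of \cite{source} requires $CC^\top\succ0$. Its proof relies on a lemma that assumes $\mu\le1/L_f$ and a diagonal matrix of proximal increments. The rate it provides is below $\frac32m_f$, and is also limited by $k_p$ times the smallest eigenvalue of $CC^\top$. Theorem~\ref{th:1} removes the rank and diagonality conditions, allows a larger $\mu$, and reaches every rate below $2m_f$. Most importantly, its limit is the solution of \eqref{eq:problem}. Unlike the exponential estimates of \cite{cent25,ozaslan}, it needs no local stability, polyhedrality or range condition.

The statement differs in kind from those in \cite{source}, which concern the full closed-loop state. We prove convergence for $(x,\bar\lambda)$. For the applied input $\lambda$ we prove only boundedness, and the internal variables $a$, $w$, $Q$ may grow exponentially. Also, the plant $\mathcal P$ is not accelerated, so we do not claim to improve on the oracle counts of \cite{xu,gladin,fomin}.

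\section{Prox-CMO with exponential-weights control of $\lambda$}\label{sec:weights}
The switching frequency in \eqref{eq:count1} is quadratic in $m$. To make it linear, we replace the quadratic function $2w^\top\xi-\xi^\top Q\xi$ with a general concave function $\psi$ on the half ball
\[
S\doteq\{\xi=(s,\nu):\ s\ge0,\ \|\xi\|\le1\}.
\]
In this section we set
\[
A\doteq\frac{2d}{\eps},\qquad\gamma\doteq\frac{\beta}{7200},\qquad\phi(u)\doteq2u-\beta\frac{u^2}{1+|u|}.
\]
The function $\phi$ is concave and $3$-Lipschitz, with $\phi(0)=0$.

Initially, $a=1$ and $\psi=0$. At $t_k$, let $\pi_k$ be the probability density on $S$ proportional to $e^{\psi(t_k,\cdot)}$. Let $\xi_k=(s_k,\nu_k)$ be its mean and $K_k$ its covariance matrix. The controller applies $\lambda_k=\nu_k/s_k$ and evolves by
\begin{equation}\label{eq:c2}
\dot a=\rho a,\qquad\partial_t\psi(t,\xi)=\omega\,\phi\Bigl(\frac{a\,v^\top\xi}{\omega}\Bigr),\qquad\omega\doteq\frac A\mu+a\|v\|_{K_k}.
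\end{equation}
The instant $t_{k+1}$ is the first time $t>t_k$ at which $\int_{t_k}^t\omega=\gamma$ or $\max_S\psi(t,\cdot)=2A$. If the second condition holds, both $a$ and $\psi$ are halved.

By construction, $\psi(t,\cdot)$ is concave, $\psi(t,0)=0$, and $\psi\le2A$. Moreover, $0<t_{k+1}-t_k\le\gamma\mu/A$.

\subsection{Convergence of the exponential-weights Prox-CMO}
We use two standard facts from \cite[Section~5]{lv}. Linear images of log-concave distributions are log-concave. A real log-concave random variable with $\E X^2=\varsigma^2$ satisfies $\mathbb P(|X|>u\varsigma)\le e^{1-u}$ for all $u\ge0$.

\begin{lemma}\label{lem:mgf}
Let $X$ be log-concave or identically zero, with $\E X=0$ and $\E X^2=\varsigma^2\le1$. If $0<\gamma'\le\gamma$, then
\[
\E\,e^{\gamma'\phi(X)}\le1-\frac{\beta\gamma'}{36}\varsigma^2 .
\]
\end{lemma}
\begin{proof}
Integrating the tail bound gives $\E|X|^j\le e\,j!\,\varsigma^j$. Hence $\E[X^2(1+|X|)]\le18\varsigma^2$, and the Cauchy--Schwarz inequality gives $\E\frac{X^2}{1+|X|}\ge\varsigma^2/18$. In addition,
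\[
\E\bigl[X^2e^{|X|/2}\bigr]\le e\,\varsigma^2\sum_{j\ge0}(j+1)(j+2)2^{-j}=16e\,\varsigma^2\le44\varsigma^2 .
\]
We apply $e^Y\le1+Y+\frac12Y^2e^{|Y|}$ to $Y=\gamma'\phi(X)$, for which $|Y|\le3\gamma'|X|\le|X|/2$. This yields $\E e^Y\le1-\gamma'\varsigma^2(\beta/18-198\gamma')$. Since $198\gamma\le\beta/36$, the claim follows.
\end{proof}

\begin{theorem}\label{th:2}
Let Assumptions~\ref{ass:1}--\ref{ass:3} and \eqref{eq:mu} hold, and let $\eps\in(0,1/2]$ and $x(0)\in\R^n$ be arbitrary. Set $R=12AN$. In both modes, the closed loop \eqref{eq:loop}, \eqref{eq:c2} is defined for all $t\ge0$. It satisfies $\|\lambda(t)\|\le R$ and
\begin{align}
\ell\|x(t)-\xs\|^2+\frac{\eps\mu}{12}\,\delta\bigl(\bar\lambda(t)\bigr)&\le3ANB_R^{\,\eps}\,e^{-rt},\qquad r=2m_f(1-\eps)^2,\label{eq:rate2}\\
k(t)&\le c_0\,\frac{m+1}{\eps^2}\Bigl(\frac t\mu+\log B_R\Bigr),\label{eq:count2}
\end{align}
where $c_0$ is an absolute constant. The conclusions of Corollary~\ref{cor:kkt} hold as well.
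\end{theorem}

\begin{proof}
As before, we work on the union of the intervals $[t_k,t_{k+1})$.

\emph{Step 1: a Lyapunov function.}
Note that $\xi^\star\in S$. Let $H\doteq s^\star aW-\psi(t,\xi^\star)$, so that $0\le H(0)<1$. Let $u\doteq a\,v^\top\xi^\star=s^\star az$. Whenever $H\le1$, we have
\begin{equation}\label{eq:aW2}
s^\star aW\le2A+1\le3A,\qquad\psi(t,\xi^\star)\ge-1 .
\end{equation}
At such times, \eqref{eq:storage} gives $u^2\le s^\star aq\,(2|u|+12A/\mu)\le12s^\star aq\,(|u|+\omega)$, and therefore
\[
\dot H\le2u-\eps s^\star aq-2u+\beta\frac{u^2}{\omega+|u|}\le0 .
\]
A halving divides $H$ by two. Thus $H\le H(0)$ and \eqref{eq:aW2} hold at all times.

\emph{Step 2: the input is bounded.}
Let $\sigma\doteq1/(4A)$ and write $\psi_k\doteq\psi(t_k,\cdot)$. The map $\xi\mapsto\xi'\doteq(1-\sigma)\xi+\sigma\xi^\star$ sends $S$ into $S$. The first component of $\xi'$ is at least $\sigma s^\star$. By concavity and \eqref{eq:aW2}, $\psi_k(\xi')\ge\psi_k(\xi)-\sigma(2A+1)$. Restricting the integral that defines $s_k$ to the image of this map gives
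\[
s_k\ge\sigma s^\star(1-\sigma)^de^{-\sigma(2A+1)}\ge\frac78\,e^{-3/4}\sigma s^\star\ge\frac{s^\star}{12A}.
\]
Hence $\|(1,\lambda_k)\|\le1/s_k\le R$, and $\|v\|\le V_R$ by Lemma~\ref{lem:v}.

\emph{Step 3: the total mass.}
Let $Z(t)$ be the average of $e^{\psi(t,\cdot)}$ over $S$, so that $Z(0)=1$. For $t\in[t_j,t_{j+1})$ and $\xi\sim\pi_j$, define $X_t\doteq a\,v^\top\xi/\omega$. This variable is log-concave or zero, and it is centered by \eqref{eq:v}. Its standard deviation is $\varsigma\doteq a\|v\|_{K_j}/\omega\le1$.

Let $\gamma_j\doteq\int_{t_j}^{t_{j+1}}\omega\,dt\le\gamma$. Jensen's inequality for the probability measure $\omega\,dt/\gamma_j$, followed by Lemma~\ref{lem:mgf}, gives
\begin{align*}
\frac{Z(t_{j+1}^-)}{Z(t_j)}=\E\exp\int_{t_j}^{t_{j+1}}\omega\,\phi(X_t)\,dt
&\le\int_{t_j}^{t_{j+1}}\frac{\omega}{\gamma_j}\,\E\,e^{\gamma_j\phi(X_t)}\,dt\\
&\le1-\frac\beta{36}\int_{t_j}^{t_{j+1}}\omega\varsigma^2\,dt .
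\end{align*}

Just before a halving, there is $\zeta\in S$ with $\psi(\zeta)=2A$. By concavity, $\frac12\psi(\xi)\le\psi(\frac{\xi+\zeta}2)-A$. A change of variables shows that the halving multiplies $Z$ by at most $2^de^{-A}\le e^{-d/\eps}$.

For a lower bound, note that $\psi(t,\cdot)$ vanishes at the origin and is Lipschitz with constant $L_t\doteq3V_Re^{\rho t}/m_f$. Thus $\psi\ge-1$ on $S/(1+L_t)$, and
\[
-\log Z(t)\le1+d\log(1+L_t)\le d\,(\rho t+\log B_R).
\]
If $J_k$ is the number of halvings in $(0,t_k]$, these three estimates give
\begin{equation}\label{eq:budget}
\frac d\eps J_k+\frac\beta{36}\int_0^{t_k}\omega\varsigma^2\,dt\le d\,(\rho t_k+\log B_R).
\end{equation}

\emph{Step 4: conclusion.}
We have $1\le2(1-\varsigma)+\varsigma^2$ and $\omega(1-\varsigma)=A/\mu$. Every interval that ends without a halving has $\gamma_j=\gamma$. Therefore
\[
k\le J_k+\frac1\gamma\int_0^{t_k}\omega\,dt\le\frac{2At_k}{\gamma\mu}+\Bigl(\eps+\frac{36d}{\beta\gamma}\Bigr)(\rho t_k+\log B_R).
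\]
This shows that $t_k\to\infty$. It also proves \eqref{eq:count2}, because $\rho\le2/\mu$. For $t\in[t_k,t_{k+1})$, \eqref{eq:budget} gives $a(t)=2^{-J_k}e^{\rho t}\ge B_R^{-\eps}e^{rt}$, so \eqref{eq:rate2} follows from \eqref{eq:aW2}. The proof of Corollary~\ref{cor:kkt} applies unchanged.
\end{proof}

\begin{remark}
This controller stores the function $\psi$ and needs the first two moments of a log-concave density in dimension $m+1$. That requires no further evaluation of $\nabla f$ or $\prox_{\mu g}$, but it is much more expensive than \eqref{eq:c1a}. Its purpose is to determine the best possible switching frequency.
\end{remark}

\subsection{Optimality of the rate and of the switching frequency}
We first show that the range of rates in Theorems~\ref{th:1} and~\ref{th:2} cannot be extended beyond $2m_f$.

\begin{proposition}\label{prop:rate}
Let $f(x)=\frac{m_f}2\|x\|^2$, $g(x)=\|Cx\|_1$, $b=0$ and $x(0)\in\ker C$. For all locally integrable inputs $\alpha$ and $\lambda$, the state of $\mathcal P$ satisfies $\|x(t)-\xs\|^2\ge e^{-2m_ft}\|x(0)-\xs\|^2$.
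\end{proposition}
\begin{proof}
Here $\xs=0$. The function $M_{\mu g}$ is invariant under translations along $\ker C$. So $\nabla M_{\mu g}$ is orthogonal to $\ker C$, and so is $C^\top\lambda$. The projection of $x(t)$ onto $\ker C$ is therefore $e^{-m_ft}x(0)$.
\end{proof}

We next consider an arbitrary deterministic controller for \eqref{eq:loop}, in either mode. It knows all the data except $g$, and it chooses the instants $t_k$ and the values $\lambda_k$ causally from the past of $x$ and $p$. The proof below adapts the resisting-oracle method of Nemirovski and Yudin \cite{ny}. Small offsets, as in \cite{guzman}, make the answers valid on whole neighborhoods.

\begin{theorem}\label{th:3}
Let $n=m+1$, $f(x)=\frac12\|x\|^2$, $h(x)=(x_1,\dots,x_m)$, $0<\mu<1$ and $x(0)=0$. Let $\mathcal G$ be the class of polyhedral $g$ for which \eqref{eq:problem} has a stationary point with $\|\xs\|\le1$ and $\|\ls\|_\infty\le1$. For every deterministic controller and every integer $J\ge1$, there is $g\in\mathcal G$ such that
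\begin{equation}\label{eq:lower}
\|x(t)-\xs\|\ge\frac{\mu\,64^{-J-1}}{2m+1}\qquad\text{whenever }k(t)<Jm .
\end{equation}
Consequently, suppose a controller guarantees $\|x(t)-\xs\|^2\le ce^{-rt}$ and $k(t)\le k_0+\theta t$ for all $t\ge0$ and all $g\in\mathcal G$, with positive constants $c,r,k_0,\theta$. Then $\theta\ge mr/9$.
\end{theorem}

\begin{proof}
Let $\varrho\doteq64^{-J}/(16(2m+1))$ and $\eta\doteq\mu\varrho/4$. Note that $\eta$ is the right-hand side of \eqref{eq:lower}.

\emph{Step 1: the plant gives only local information.}
Let $\Phi:\R^m\times\R\to\R$ be convex and $1$-Lipschitz, and let $g$ be the convex conjugate of $\eta\Phi$. The domain of $g$ lies in the ball of radius $\eta$. Hence $\|p\|\le\eta$ and $\|x\|\le\eta$ at all times. The point $p$ is the unique solution of
\[
p\in\eta\,\partial\Phi(\zeta),\qquad\zeta\doteq\frac{(1-\mu)\hat x-p}{\mu}-(\lambda,0),
\]
and $\zeta$ lies within distance $\varrho/2$ of $(-\lambda,0)$. We call $-\lambda_k$ a query. Two functions $\Phi$ that agree on the balls of radius $\varrho$ around $(-\lambda_0,0),\dots,(-\lambda_k,0)$ produce the same trajectory up to $t_{k+1}$, and thus the same next query.

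\emph{Step 2: construction.}
We build $\varphi:\R^m\to\R$ as the maximum of a growing list of $1$-Lipschitz polyhedral pieces. After each query we add one piece, and run the plant with $\Phi(u,s)=\varphi(u)$ until the next switch. If the controller stops switching, we repeat its last query. Let $U\subset\R^m$ be the union of the balls of radius $\varrho$ around the queries made so far.

There are $J$ stages of $m$ queries each. Stage $j$ has radius $R_j\doteq4^{-j}$, slope $\sigma_j\doteq16^{-j}$, a center $c_j$ and a level $l_j$. The initial center and level are zero. At the start of stage $j$, we maintain:
\begin{itemize}
\item[(a)] $\varphi\le l_j-\sigma_jR_j$ on the cube $\|u-c_j\|_\infty\le R_j$;
\item[(b)] $\varphi(u)\ge l_j+\sigma_j\|u-c_j\|_\infty$ for $u\in U$.
\end{itemize}
Both hold for $j=0$, when the list and $U$ are empty.

In stage $j$, we first add the piece
\[
P_0(u)\doteq l_j+\sigma_j\bigl(\|u-c_j\|_\infty-2R_j\bigr).
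\]
Let $u^i$ be the $i$-th query of the stage. Among the coordinates not yet used in the stage, choose $n_i$ to maximize $|(u^i-c_j)_{n_i}|$. Let $\epsilon_i\in\{\pm1\}$ be the sign of that entry, taking $+1$ if it is zero. We add
\[
P_i(u)\doteq l_j+\sigma_j\bigl(\epsilon_i(u-c_j)_{n_i}-2i\varrho\bigr).
\]
By (b), none of these pieces changes $\varphi$ on the balls of earlier stages. On the ball around $u^i$, for $i'>i$,
\[
P_{i'}\le l_j+\sigma_j\bigl(|(u^i-c_j)_{n_i}|+\varrho-2i'\varrho\bigr)\le P_i .
\]
So later pieces never alter $\varphi$ on the ball around an earlier query.

At the end of the stage, we set
\[
(c_{j+1})_{n_i}\doteq(c_j)_{n_i}-\frac{\epsilon_iR_j}{2}\quad(i=1,\dots,m),\qquad l_{j+1}\doteq l_j-\frac7{32}\sigma_jR_j .
\]
The new cube lies in the old one. On it, every piece is at most $l_j-\frac14\sigma_jR_j$, which is less than $l_{j+1}-\sigma_{j+1}R_{j+1}=l_j-\frac{15}{64}\sigma_jR_j$. This proves (a) for $j+1$.

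On $U$ we now have $\varphi\ge l_j-\sigma_j(2m+1)\varrho\ge l_j-\frac1{16}\sigma_jR_j$, and also $\varphi\ge P_0$. We combine these bounds with weights $\frac{15}{16}$ and $\frac1{16}$, and use $\|c_{j+1}-c_j\|_\infty=R_j/2$:
\[
\varphi(u)\ge l_j-\frac{\sigma_jR_j}{16}+\frac{\sigma_j}{16}\Bigl(\|u-c_{j+1}\|_\infty-\frac52R_j\Bigr)=l_{j+1}+\sigma_{j+1}\|u-c_{j+1}\|_\infty .
\]
This proves (b) for $j+1$.

\emph{Step 3: the hard instance.}
After $J$ stages, we define
\[
\Phi(u,s)\doteq\max\{\varphi(u),\ l_J-\varrho+s\}
\]
and let $g$ be the conjugate of $\eta\Phi$. By (b), $\Phi(u,s)=\varphi(u)$ on all the $Jm$ balls of Step~1. The controller thus makes the same queries as in the construction. As long as $k(t)<Jm$, the last component of $p$ is zero, and hence $x_{m+1}(t)=0$.

By (a), $\varphi(c_J)\le l_J-64^{-J}<l_J-\varrho-\eta$. So the gradient of $\eta\Phi$ at $(c_J,-\eta)$ is $(0,\eta)$, which means that $(c_J,-\eta)\in\partial g(0,\eta)$. Therefore $\xs=(0,\eta)$ and $\ls=-c_J$ form a stationary point. Since the cubes are nested, $\|c_J\|_\infty\le1$ and $g\in\mathcal G$. This proves \eqref{eq:lower}.

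For the last claim, take $t=(Jm-1-k_0)/\theta$ in \eqref{eq:lower} and let $J\to\infty$. Comparing exponents gives $rm/\theta\le2\log64<9$.
\end{proof}

The constants in Theorem~\ref{th:2} are uniformly bounded on $\mathcal G$. Hence, for fixed $\mu$ and a fixed rate $0<r<2m_f$, the smallest achievable switching frequency on this class is $\Theta(m)$.

\section{Examples}\label{sec:examples}
The following two examples can be checked by hand. They show the two ways in which the earlier constant-gain controllers fall short. Theorems~\ref{th:1} and~\ref{th:2} apply to both, with any rate $r<2$.

\subsection{Biased equilibria of the static and dynamic Prox-CMO}\label{sec:bias}
Let $n=2$, $f(x)=\frac12\|x\|^2$, $g(x)=2|x_1|$ and $h(x)=x_1+x_2-1$. All the assumptions of \cite{source} hold. The solution is $\xs=(0,1)$, with $\ls=-1$.

The static Prox-CMO has
\[
\dot x=\frac1\mu\bigl(\prox_{\mu g}((1-\mu)x)-x\bigr)-\lambda\,(1,1).
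\]
At $\xs$ this equals $(-\lambda,-1-\lambda)$, which is never zero. Direct substitution shows that, for all gains, the closed loop has the equilibrium
\[
x=\frac{(\mu,1)}{1+\mu}\ne\xs,\qquad\lambda=-\frac1{1+\mu}.
\]

For the dynamic Prox-CMO, imposing $\dot x=0$ at $\xs$ in \eqref{eq:plant} forces $\lambda=-1$ and $\nabla M_{\mu g}(\xs+\mu\alpha)=(1,0)$. Hence $\alpha_1=1$, and \eqref{eq:dyn} gives $\dot\alpha_1=k_2+k_3-k_1$. Theorem~3 of \cite{source} requires $k_1>0$ and $k_2<-k_3$, so this derivative is negative. For the gains covered by that theorem, no equilibrium has $x=\xs$.

\subsection{Subexponential convergence of PI-PGD}
Let $n=m=1$, $f(x)=\frac12x^2$, $g(x)=\frac34|x|^{4/3}$ and $h(x)=x$. The only stationary point is $(0,0)$. With unit step and $k_p=k_i$, as allowed by \cite[Theorem~3]{cent25}, PI-PGD reads
\[
\dot x=p-x,\qquad\dot\lambda=k_ip,\qquad p+p^{1/3}=-\lambda .
\]
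Here $p$ and $\lambda$ have opposite signs, and $|p|\le|\lambda|^3$. If $\lambda(0)>0$, then $\lambda(t)$ decreases to zero and
\[
\lambda(t)\ge\bigl(\lambda(0)^{-2}+2k_it\bigr)^{-1/2}.
\]
If $x$ decayed exponentially, so would $\lambda(t)=k_ix(t)-k_i\int_t^\infty x(t')\,dt'$. Thus $x$ does not converge at any exponential rate.

\section{Conclusions}\label{sec:conc}
For strongly convex composite problems with affine constraints, the existence of a multiplier is enough to steer the Prox-CMO plant to the exact minimizer exponentially fast. This is possible with a bounded multiplier that switches at a bounded average frequency. The supremum of the achievable rates is $2m_f$, and the optimal switching frequency is linear in the number of constraints.

We have not optimized the numerical constants or tested the controllers in simulation. Two questions remain open: the optimal dependence of the switching frequency on $\mu m_f$, and whether a controller as simple as that of Section~\ref{sec:gain} can reach a frequency linear in $m$.

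\begin{thebibliography}{99}
\bibitem{xu} Y. Xu, ``First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems,'' arXiv:2010.02282, 2020.
\end{thebibliography}

\end{document}
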